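# Maximum weight disjoint paths in planar digraphs: no constant congestion suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far low-congestion routing in planar graphs can be extended. Séguin-Charbonneau and Shepherd proved that the natural LP for maximum edge-disjoint paths (MEDP) has a constant integrality gap in undirected planar graphs with capacities at least 2. We show that no constant capacity has this effect for weighted demands in planar digraphs. For every fixed $c$, the gap with all capacities equal to $c$ is $\Omega(\sqrt{\log n/\log\log n})$. It is also NP-hard to come within any constant factor of the best arc-disjoint routing of weighted demands, even if congestion $c$ is allowed. Both results hold for weighted demands in undirected planar graphs with edge lengths if paths must have bounded stretch. We also answer a question of the same authors by showing that undirected graphs need not have edge-disjoint rooted clusterings.

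**Keywords** Edge-disjoint paths · Planar digraphs · Integrality gap · Hardness of approximation

**Mathematics Subject Classification** 90C27 · 90C35 · 68Q17

## 1 Introduction

We consider the weighted version of MEDP in planar networks. An instance consists of a planar graph or digraph $G$ on $n$ nodes and a list of node pairs, called *demands*, each with a positive weight. A *routing* selects some demands and joins each selected pair by a simple path, which must be directed if $G$ is. Its *weight* is the total weight of the selected demands. Its *congestion* is the largest number of its paths that use one edge. We write $\mathrm{OPT}_c$ for the maximum weight of a routing with congestion at most $c$, and compare it with the multicommodity flow LP (see (1) in Sect. 3).

With unit capacities this LP has a gap of $\Omega(\sqrt n)$ in planar graphs [13], and the problem is hard to approximate there [11]. The gap example exploits the fact that its paths cannot cross without sharing an edge, an obstacle which a little congestion removes. For undirected planar graphs and unit weights, Chekuri, Khanna and Shepherd [6] obtained a constant gap with congestion 4. Séguin-Charbonneau and Shepherd [19] lowered this to 3 and then to the optimal value 2. They asked about weighted demands, and they observed that one of their tools, rooted clustering, behaves badly in digraphs.

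One might hope that crossings are the only obstacle in the plane, so that some constant congestion always yields a constant gap. Our main result shows that this is false for weighted demands in digraphs. At every value of the congestion, giving up a single unit can cost almost all of the weight.

**Theorem 1.1** *For all integers $c,L\ge1$ there is a planar digraph with $2^{O(cL^2\log(L+1))}$ nodes and maximum degree at most 4, with weighted demands of total weight $L$, such that*

1. *all demands can be routed with congestion $c+1$;*
2. *every routing with congestion at most $c$ has weight at most $2c+1$.*

*Hence the LP for weighted* MEDP *in $n$-node planar digraphs with all capacities equal to $c$ has integrality gap $\Omega\big(c^{-3/2}\sqrt{\log n/\log\log n}\big)$.*

No other efficiently solvable relaxation can give a constant gap unless P = NP.

**Theorem 1.2** *Consider weighted* MEDP *in planar digraphs.*

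1. *For all constants $c$ and $\rho$, it is NP-hard, given an instance and a number $W$, to distinguish $\mathrm{OPT}_1\ge W$ from $\mathrm{OPT}_c\le W/\rho$.*
2. *There is a constant $\beta>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no polytime algorithm always finds a routing with congestion at most $(\log n)^\beta$ and weight at least $\mathrm{OPT}_1/(\log n)^\beta$.*

Directions can be replaced by a ban on long detours. In a graph with edge lengths, the *stretch* of a path is its length divided by the distance between its ends.

**Theorem 1.3** *Fix any $\alpha>1$. Theorems 1.1 and 1.2 also hold for weighted demands in undirected planar graphs with positive edge lengths, if routings and the LP may only use paths of stretch at most $\alpha$.*

All three proofs need weights. We do not settle the unit-weight problem in planar digraphs, and our bounds do not apply to unrestricted paths in undirected planar graphs.

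To our knowledge, no superconstant gap or hardness was known for these planar problems with any congestion $c\ge2$. Without planarity, the problem with congestion $c$ is polynomially hard to approximate in digraphs [10] and polylogarithmically hard in undirected graphs [1]. Drawing those instances in the plane does not preserve the bounds, since paths could then turn at the new crossings. The recursive example of [15] forces large congestion in digraphs, but only when every demand must be routed. Shepherd and Vetta [20] prove hardness for planar graphs with edge priorities, at congestion 1.

On the positive side, polylogarithmic approximations with constant congestion are known for *symmetric* demands in planar and minor-free digraphs [4,5]. For undirected weighted problems, constant gaps are known for trees [7], outerplanar graphs [16], and flows whose paths do not cross [8].

OVERVIEW OF THE APPROACH

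The demands come in $L$ levels of equal total weight, with far more demands in each level than in the one before. The paths of a level run side by side along thin corridors, which older paths cross. Where a new path crosses a bundle of older ones, it joins the bundle for a short distance. Through each such short piece we lay a thinner corridor for the next level.

Now descend through a random sequence of nested corridors. Each level from which a routing collects much weight is likely to add a path to a bundle crossing the current corridor. This can happen only $c$ times. On the other hand, we keep a separate bundle for every set of at most $c+1$ levels and never form a larger one, so the intended paths have congestion $c+1$.

Nesting corridors in this way goes back to Burling [3] and to the segment graphs of Pawlik et al. [17], from whom we take the word *probe*. Walczak [21] used weights to show that such constructions have no large independent sets, and Krawczyk and Walczak [14] interpret them as on-line games.

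In those papers the objects are fixed curves. Our paths may turn wherever two curves meet, so every new corridor offers older paths a way around the places where they should collide. The main work is to make these detours useless. Old paths cannot use a new corridor because it carries them backwards. New paths can escape along old ones, but there is too little capacity for more than a small fraction of them to do so.

Section 2 treats rooted clustering and is independent of the rest. Section 3 states a general realization theorem, which is proved in Sects. 4–5. We deduce Theorems 1.1 and 1.2 in Sect. 6, and Theorem 1.3 in Sect. 7.

## 2 Rooted clustering in undirected graphs

An instance of rooted clustering [19] is a graph with a root $t$ and terminals with demands in $[0,1]$. It is *edge-normalized* if all demands can be sent fractionally to $t$ with at most one unit of flow on each edge. A clustering is a family of connected subgraphs containing $t$, together with an assignment of each terminal to a subgraph that contains it. The aim is to assign only $O(1)$ demand to each cluster.

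For edge-normalized instances this is possible if each edge may lie in two clusters [6,19]. In [19] it is shown that edge-disjoint clusters cannot always be found in digraphs, and the undirected case is left open. The answer is the same. We use the harmonic demands of [9], as [19] does, and place them on nodes of degree 2.

**Theorem 2.1** *For every $h\ge1$ there is an edge-normalized instance in an undirected series-parallel graph with $O(h^2)$ nodes for which every edge-disjoint clustering of all terminals has a cluster of demand at least $1+\frac12+\dots+\frac1h$. This holds even if a demand may be split between clusters.*

*Proof* Take nodes $z_0,\dots,z_h=t$. For $j=1,\dots,h$, join $z_{j-1}$ to $z_j$ by $j$ paths of length two, and give each of their midpoints demand $1/j$. On each of these paths send $(j-1)/j$ on the first edge and $1$ on the second. This flow shows that the instance is edge-normalized.

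A bridge separates the terminal of demand 1 from $t$, so exactly one cluster $H$ contains this terminal. A path in $H$ from it to $t$ uses, for every $j\ge2$, both edges at some terminal of demand $1/j$. No other cluster can contain these terminals, so all their demand is assigned to $H$. □

## 3 Weighted MEDP: the LP relaxation and patterns

Let $\mathcal P_j$ be the set of permitted paths for demand $j$, and let $w_j$ be its weight. With all capacities equal to $c$, the relaxation is

$$
\begin{aligned}
\max\ &\sum_j w_j\sum_{P\in\mathcal P_j}f(P)\quad\text{s.t.}\\
&\sum_{P\in\mathcal P_j}f(P)\le1\quad\text{for every demand } j,\\
&\sum_{P\ni e}f(P)\le c\quad\text{for every edge } e,\qquad f\ge0 .
\end{aligned}\tag{1}
$$

The integrality gap is the largest ratio of its value to $\mathrm{OPT}_c$.

We separate the combinatorics of our instances from their geometry. A *pattern* consists of disjoint nonempty sets of *items* $I_1,\dots,I_L$, called *levels*, and a family $\mathcal K$ of sets of items. The family is closed under taking subsets and contains all singletons, and each member has at most one item from each level. Informally, $\mathcal K$ lists the sets of items that will compete for an arc.

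Let $N$ be the number of items and let $M=|\mathcal K|$, so that $L\le N<M$. We write $\mathcal K_d$ for the family of members contained in $I_1\cup\dots\cup I_d$, and $K+i$ for $K\cup\{i\}$.

A *thread* is a nonempty subfamily $\mathcal X\subseteq\mathcal K$, closed under taking subsets, whose union has at most one item from each level.

**Theorem 3.1** (Realization) *Given a pattern and an integer $c\ge1$, one can construct in time $(cM)^{O(L^2)}$ a planar digraph of maximum degree at most 4 with weighted demands. Each demand belongs to an item, the demands of each item have total weight 1, and the following two properties hold.*

**Property 1** *For every set $S$ of items, all demands of the items in $S$ can be routed with congestion at most $\max_{K\in\mathcal K}|K\cap S|$.*

**Property 2** *For every routing of weight $W$ and congestion at most $c$, there is a finite probability space with a random variable $\delta(i)\in[0,1]$ for each item $i$, such that $\mathbb E\sum_i\delta(i)\ge W-1$. Moreover, for every thread $\mathcal X$ there is a random set $K\in\mathcal X$ on this space with $|K|\le c$ and*

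$$\mathbb E\sum_{i\,:\,K+i\in\mathcal X}\delta(i)\le 2c .$$

## 4 The construction

Throughout, we set

$$R=17cMN^2,\qquad m=2MN,\qquad k_d=6cNR^{\,d-1}.$$

### 4.1 Tiles and skeletons

A *tile of depth $d$*, for $1\le d\le L+1$, is a closed rectangle with some horizontal segments, called *rows*, that join its two vertical sides. Each row is directed east or west, from its *tail* to its *head*. Exactly $p=|\mathcal K_{d-1}|$ rows are *live*. They are all directed west, and they are labelled bijectively by $\mathcal K_{d-1}$. The other rows are *idle*.

Only the order of the rows matters, so we may choose convenient coordinates $(x,y)$. The live rows have heights $1,\dots,p$. The idle rows have heights in $(0,p+1)$ whose fractional parts lie in $(\frac38,\frac58)$. The rectangle extends from height $-1$ to $p+2$ and is as wide as needed.

Nothing more is drawn in a tile of depth $L+1$. For $d\le L$, put $h=|I_d|$ and $k=k_d$, and fix equally spaced numbers

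$$\tfrac14<u_1<v_1<u_2<v_2<\dots<v_{2k-1}<u_{2k}<\tfrac34 .$$

**Strips.** Mark $m(h+1)$ closed vertical strips of width 1, separated from each other and from the vertical sides of the tile by gaps of width 1. From west to east, divide them into *groups* $1,\dots,m$ of $h+1$ consecutive strips. In each group one strip is *blank*, and the others are assigned to the $h$ items of $I_d$. Inside a strip we use coordinates $(u,y)$, where $u\in[0,1]$ is the distance from its west side.

**Lanes.** An item $i\in I_d$ *rides* the live row labelled $K$ if $K+i\in\mathcal K$. Each strip of item $i$ contains $k$ disjoint directed curves, called *lanes of item $i$*. Lane $l$ visits the points $(u_{2l},q)$ for $q=0,1,\dots,p+1$ in this order. It goes straight from each point to the next, with one exception. If $i$ rides the row at height $q$, then the lane follows that row west from $(u_{2l},q)$ to $(u_{2l-1},q)$, and from there goes straight to $(u_{2l},q+1)$.

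**Probes.** For each $a\in\{0,\dots,m-p\}$ and $\nu\in\{1,\dots,2k-1\}$ there is a curve $\Gamma(a,\nu)$, directed from west to east. For $q=1,\dots,p$, it traverses every strip of group $a+q$ along the segment

$$y=q+\tfrac12(v_\nu-u),\qquad 0\le u\le1. \tag{2}$$

Consecutive segments are joined by straight lines across the gaps.

Thus a probe descends inside strips and ascends in the gaps. In each strip of group $a+q$ it crosses the live row at height $q$ at the point $(v_\nu,q)$; see Fig. 1. Different live rows are handled in different groups.

```
      ^   \           \       ^   \
      |    \           \      |    \
  <---o-----x-----o-----x-----o-----x-----o---   live row
             \    ^      \           \    ^
              v   |       v           v   |
      u1    v1    u2    v2    u3    v3    u4
```

**Fig. 1** A schematic close-up of two lanes riding a row. They join it at $u_2,u_4$ and leave it at $u_1,u_3$. Probes cross it downwards at the points marked x

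The rows, lanes and probes form a plane digraph, the *skeleton* of the tile. Its nodes are the ends of these curves and the points where they cross, merge or separate.

**Fact 4.1**

1. *The probes are pairwise disjoint. They meet rows and lanes only in proper crossings. They avoid all points where a lane joins, leaves or crosses a row, and all points where a row meets the side of a strip.*
2. *Along any skeleton arc that is not on a row, $(x,y)$ increases lexicographically. In particular, only rows lead west.*
3. *Between any two consecutive rows there is a horizontal line that the skeleton crosses only upwards.*

*Proof* In group $b$, the probe $\Gamma(a,\nu)$ has height $(b-u/2)+(v_\nu/2-a)$. Hence two probes differ by a nonzero vertical translation over their common range of $x$.

The segment (2) stays at distance less than $\frac38$ from height $q$, so it meets no idle row. It has height $q$ only at $u=v_\nu$. Its slope is negative, and no part of a lane has negative slope. This proves (1), and (2) is immediate from the definitions.

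Between two consecutive rows there is a height with fractional part in $(\frac38,\frac58)$. The only descending curves are the segments (2), and they do not reach such a height. This proves (3). □

### 4.2 The recursion

Thicken each probe of a tile $T$ to a closed band. Take the bands so thin that they are disjoint, avoid the points listed in Fact 4.1(1), and meet the rows and lanes only in one short piece at each crossing.

Each band becomes a tile of depth $d+1$, called a *child* of $T$. Its rows are the short pieces, ordered from bottom to top as the probe meets them. Thus north in the child is the forward direction of the probe.

The live rows of the child along $\Gamma(a,\nu)$ are as follows. Suppose that the row of $T$ at height $q$ has label $K$.

- Its piece in the blank strip of group $a+q$ is live, with label $K$.
- If item $i$ rides it, then its piece in the strip of $i$ in group $a+q$ is live, with label $K+i$.

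Every member of $\mathcal K_d$ occurs exactly once as a label. At all these crossings a westward row meets a descending probe, so the live rows cross the band in the same direction. After reflecting the child's coordinates from left to right if necessary, that direction is west.

Start from one tile of depth 1 with a single row, labelled $\emptyset$, and recurse to depth $L+1$. The digraph $G$ is the union of this first row and the lanes of all tiles. *The probes are not part of $G$.* The nodes of $G$ are the ends of its curves, the points where they cross, merge or separate, and the ends of the rows of all tiles. Clearly $G$ is planar and has maximum degree at most 4.

Every lane is a directed path of $G$, and its two ends form a demand of its item. All demands of one item receive the same weight, chosen to sum to 1.

**Lemma 4.2** *A tile of depth $d$ has at most $R^{d-1}$ rows, and $G$ can be constructed in time $(cM)^{O(L^2)}$.*

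*Proof* Suppose that $T$ has depth $d$ and $r\le R^{d-1}$ rows. A probe crosses each row at most $2h+3\le5N$ times. It passes through $ph$ strips that contain lanes, and it crosses each of their lanes at most twice away from the rows. The number of rows of a child is therefore at most

$$5Nr+2phk_d\le(5N+12cMN^2)R^{d-1}\le R^d .$$

Every tile of depth $d\le L$ has the same number of children, namely $(m-p+1)(2k_d-1)\le2mk_d\le2R^d$. So there are $R^{O(L^2)}$ tiles. Each skeleton can be computed in its own coordinates in time $R^{O(L)}$, and $R\le17cM^3$. □

### 4.3 Proof of Property 1

Route each demand of $S$ along its lane. It suffices to show that the lanes through any arc belong to distinct items, and that these items form a member of $\mathcal K$. The items are distinct because lanes of equal depth are disjoint.

We prove the following by induction on depth. The items of the lanes of smaller depth that contain a given row of a tile form a member of $\mathcal K$. If the row is live, they form a subset of its label.

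This holds for the first tile. Suppose it holds for $T$, and draw the lanes of $T$. A part of a lane away from the rows carries a single item. Idle rows gain nothing, since lanes cross them at nodes. The live row labelled $K$ gains item $i$ only inside a strip of $i$, and only if $K+i\in\mathcal K$. So every arc drawn so far carries a member of $\mathcal K$. By the choice of labels, the statement also holds for the children of $T$. □

## 5 Routings with congestion $c$

We now prove Property 2. The paths of a routing need not follow their lanes, so we first determine how they can deviate.

### 5.1 Passages and traces

A *passage* through a tile is a simple directed path of $G$ inside the tile, from the tail of a row to the head of a row. It is *straight* if the two rows are the same, and *rising* if the second row is not below the first. A directed path can enter a tile only at a tail and leave it only at a head.

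Suppose that all passages through the children of $T$ are rising. Let $Q$ be a simple directed path inside $T$ whose ends are skeleton nodes outside the children. Replace each passage of $Q$ through a child by the following curve: along its first row to the probe, forwards along the probe, and out along its last row. The result is a directed walk in the skeleton of $T$, which we call the *trace* of $Q$. A passage contributes no probe arc to the trace exactly when it is straight.

Every skeleton arc on a row or lane contains an arc of $G$ lying outside the interiors of the children. Whenever the trace uses the skeleton arc, $Q$ uses this arc of $G$. So a trace uses such a skeleton arc at most once. Likewise, in a routing with congestion $c$, the traces of at most $c$ paths use it. We assume no limit on the use of probe arcs.

**Lemma 5.1** *Every passage through a tile is rising. In a tile of depth at most $L$, the trace of a straight passage on a live row is that row itself.*

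*Proof* We use backward induction on depth. A tile of depth $L+1$ contains only its rows. For a tile of smaller depth, traces are defined by induction, and the first assertion follows from Fact 4.1(3).

Now consider a straight passage on a live row $\varrho$. By Fact 4.1(3), its trace meets no other row. Suppose that the trace leaves $\varrho$, and let $z$ be the first node at which it does so. It has just used the skeleton arc $e$ of $\varrho$ that enters $z$.

By Fact 4.1(2), the trace next meets $\varrho$ at a node strictly east of $z$. It must still reach the west end of $\varrho$, and it can move west only along $\varrho$. It therefore uses $e$ a second time, which is impossible. □

Fix a routing with congestion at most $c$. Let $T$ be a tile of depth at most $L$ with $r$ rows, and let $\sigma$ be a strip of item $i$ in $T$. Consider the paths that serve the demands of the lanes in $\sigma$. Call such a path *confined* if it never reaches the boundary of $T$ and its trace stays in $\sigma$.

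**Lemma 5.2** *All but at most $3cr$ of these paths are confined.*

*Proof* A path first reaches the boundary of $T$ through the last arc of a row, so at most $cr$ paths do so. Every other path has a trace that starts and ends inside $\sigma$. If this trace leaves $\sigma$, then it crosses one of the two sides of $\sigma$ westwards, either when leaving or when returning. By Fact 4.1 it then uses one of $2r$ row arcs. This accounts for at most $2cr$ further paths. □

**Lemma 5.3** *Suppose that $i$ rides the row labelled $K$, at height $q$, and that $\sigma$ lies in a group $b$ with $0\le b-q\le m-p$. Then every confined path of $\sigma$ contains a straight passage on the row labelled $K+i$ of some child of $T$.*

*Proof* The trace goes from height 0 to height $p+1$. Consider its first arc that goes above height $q$. Probes descend inside $\sigma$, so this arc is on a lane, and it starts at a point $(u_{2l-1},q)$.

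The only arc entering this point is the row arc from $(v_{2l-1},q)$, where the probe $\Gamma(b-q,2l-1)$ crosses. Two arcs enter that crossing, one along the row and one along the probe from above. The trace has not yet been above height $q$, so it arrived along the row.

Thus the trace enters and leaves the crossing along the row. The corresponding passage through the child is straight, and its row has label $K+i$. □

### 5.2 Loads

For a tile $T$ of depth $d\le L$ and an item $i\in I_d$, let $\varphi_T(i)$ be the fraction of the $mk_d$ demands of item $i$ in $T$ that are routed. Put

$$\delta_T(i)=\max\{0,\ \varphi_T(i)-1/N\}.$$

**Proposition 5.4** *One can assign an integer $\lambda_T(K)\in\{0,\dots,c\}$ to each live row $K$ of each tile $T$ so that the following hold whenever $T$ has depth $d\le L$ and $K\in\mathcal K_{d-1}$.*

1. *Every child $T'$ satisfies $\lambda_{T'}(K)\ge\lambda_T(K)$.*
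2. *If $i\in I_d$ and $K+i\in\mathcal K$, then $\lambda_{T'}(K+i)-\lambda_T(K)$ is nonnegative for every child $T'$, and its average over the children is at least $\delta_T(i)/2$.*

*Proof* Let $\lambda_T(K)$ be the number of paths of the routing that contain a straight passage through $T$ on the row labelled $K$. They all use the first arc of this row, so $\lambda_T(K)\le c$.

By Lemma 5.1, each of these paths makes a straight passage wherever a child crosses the row. It is therefore counted in both $\lambda_{T'}(K)$ and $\lambda_{T'}(K+i)$, for every child $T'$. This proves (1) and the nonnegativity in (2).

Confined paths are not counted in $\lambda_T(K)$, since they avoid the boundary of $T$. Lemma 5.3 applies to all but $p-1$ of the $m$ strips of item $i$. Together with Lemma 5.2, it gives

$$
\sum_{T'}\big(\lambda_{T'}(K+i)-\lambda_T(K)\big)\ \ge\ \varphi_T(i)\,mk_d-pk_d-3crm\ \ge\ \Big(\varphi_T(i)-\frac1N\Big)mk_d . \tag{3}
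$$

The last step uses $p/m\le1/(2N)$ and $3cr/k_d\le1/(2N)$. The sum is also nonnegative, and $T$ has at most $2mk_d$ children. This proves (2). □

### 5.3 Proof of Property 2

Let $T_1$ be the first tile, and let $T_{d+1}$ be a uniformly random child of $T_d$. For $i\in I_d$, put $\delta(i)=\delta_{T_d}(i)$. Tiles of equal depth have equally many children, so $T_d$ is uniform among the tiles of depth $d$. The routed weight of item $i$ is therefore $\mathbb E\,\varphi_{T_d}(i)$. Summing over the $N$ items gives $\mathbb E\sum_i\delta(i)\ge W-1$.

Given a thread $\mathcal X$, we build sets $\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq K_L$ in $\mathcal X$. An item $i\in I_d$ is *tested* if $K_{d-1}+i\in\mathcal X$. At most one item of each level is tested. If $i\in I_d$ is tested and

$$\lambda_{T_{d+1}}(K_{d-1}+i)>\lambda_{T_d}(K_{d-1}),$$

put $K_d=K_{d-1}+i$. In all other cases put $K_d=K_{d-1}$.

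Let $Z_d=\lambda_{T_{d+1}}(K_d)$. By Proposition 5.4, $0\le Z_0\le\dots\le Z_L\le c$. These are integers, and they increase whenever the set grows. Hence $|K_L|\le c$.

If $i\in I_d$ is tested, then

$$Z_d-Z_{d-1}\ \ge\ \lambda_{T_{d+1}}(K_{d-1}+i)-\lambda_{T_d}(K_{d-1}).$$

Indeed, equality holds when the right side is positive, and otherwise the right side is zero. The set $K_{d-1}$, the tested item and its value $\delta(i)$ are all determined by $T_1,\dots,T_d$. Conditioned on these tiles, the right side has expectation at least $\delta(i)/2$. Summing over $d$ gives

$$\mathbb E\sum_{i\text{ tested}}\delta(i)\ \le\ 2\,\mathbb E(Z_L-Z_0)\ \le\ 2c .$$

Take $K=K_L$. Since $\mathcal X$ is closed under subsets, every item $i$ with $K+i\in\mathcal X$ was tested. This proves Property 2 and completes the proof of Theorem 3.1. □

## 6 The lower bounds for planar digraphs

### 6.1 Proof of Theorem 1.1

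Take one item in each of $L$ levels, and let $\mathcal K$ consist of all sets of at most $c+1$ items. Then $M\le(L+1)^{c+1}$, which gives the bound on the size. By Property 1, all demands can be routed with congestion $c+1$.

The family $\mathcal K$ is itself a thread. If $|K|\le c$, then $K+i\in\mathcal K$ for every item $i$. So Property 2 gives $W-1\le2c$ for every routing of weight $W$ and congestion at most $c$.

Sending $c/(c+1)$ units along every lane is feasible for (1) and has value at least $L/2$. The gap is therefore at least $L/(4c+2)$. For given $n$ and $c$, take $L=\lfloor\kappa\sqrt{\log n/(c\log\log n)}\rfloor$ for a small absolute constant $\kappa>0$, and pad the digraph with isolated nodes. If this makes $L=0$, the claimed bound is trivial. □

We note three consequences.

- For fixed $c$, the bound has the same order against the LP with unit capacities, whose value is at least $L/(c+1)$.
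- It also holds for node capacities. The lanes have node congestion at most $2(c+1)$, while node congestion $c$ implies arc congestion at most $c$.
- There is a statement without weights. The demands can be routed together with congestion $c+1$, but they cannot be partitioned into fewer than $L/(2c+1)$ rounds of congestion $c$.

### 6.2 Proof of Theorem 1.2

An instance of *Label Cover* is a bipartite graph $H=(U,F)$ with a set of *accepted* label pairs for each edge. A labelling of $U$ *satisfies* an edge if its ends receive an accepted pair. We use the standard consequence of the PCP theorem [2] and parallel repetition [18], applied to the regular 3SAT instances of [12].

**Theorem 6.1** [2,12,18] *There is a constant $\gamma\in(0,1]$ with the following property. For every $\ell\ge1$, a SAT formula of size $s$ can be transformed in time $s^{O(\ell)}$ into a Label Cover instance in which every degree is $3^\ell$ or $5^\ell$ and every edge has at most $7^\ell$ accepted pairs. If the formula is satisfiable, some labelling satisfies every edge. Otherwise, no labelling satisfies more than $2^{-\gamma\ell}|F|$ edges.*

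We create one item for each edge and each of its accepted pairs. Properly colour the edges of $H$ with $5^\ell$ colours, and number the accepted pairs of each edge. Items with the same colour and number form a level, so $L\le35^\ell$.

For $z\in U$, consider the items whose edge is incident with $z$. There is at most one in each level. Let $\mathcal X_z$ consist of all sets of at most $c+1$ such items that give $z$ pairwise different labels. Put $\mathcal K=\bigcup_z\mathcal X_z$. This is a pattern, each $\mathcal X_z$ is a thread, and $M\le|U|(L+1)^{c+1}$.

Apply Theorem 3.1. The logarithm of the running time, and hence $\log n$, is

$$O\big(35^{2\ell}\,\ell\,(\log s+c)\big). \tag{4}$$

Suppose that a labelling satisfies every edge, and let $S$ be the set of $|F|$ items that agree with it. No member of $\mathcal K$ contains two items of $S$. By Property 1, $\mathrm{OPT}_1\ge|F|$.

Now suppose that the formula is unsatisfiable, and take a routing of weight $W$ and congestion at most $c$. Property 2 supplies a random set $K^z\in\mathcal X_z$ for each $z$. Let $A_z$ be the set of at most $c$ labels that the items of $K^z$ give to $z$. Call an item on an edge $zz'$ *listed* if its two labels lie in $A_z$ and $A_{z'}$ respectively.

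If an item $i$ is not listed, then $K^z+i\in\mathcal X_z$ for one of the ends $z$ of its edge. The expected sum of $\delta(i)$ over the unlisted items is therefore at most $2c|U|$.

We count the listed items by the usual list-decoding argument. Fix the sets $A_z$. Give each $z$ an independent uniform label from $A_z$, or any label if $A_z$ is empty. A listed item agrees with this labelling with probability at least $1/c^2$. At most one item of each edge agrees with it, and that edge is then satisfied. So there are at most $c^2\,2^{-\gamma\ell}|F|$ listed items.

Since $\delta(i)\le1$, $|U|\le2|F|/3^\ell$ and $|F|\ge3^\ell$, we conclude that

$$W\ \le\ 1+2c|U|+c^2\,2^{-\gamma\ell}|F|\ \le\ 6c^2\,2^{-\gamma\ell}|F| . \tag{5}$$

For part 1, choose a constant $\ell$ with $2^{\gamma\ell}\ge6c^2\rho$. By (4), the reduction takes polynomial time.

For part 2, take $\ell=\lceil\log_2\log_2s\rceil$ and $c=\lfloor2^{\gamma\ell/4}\rfloor$. By (4), the reduction takes quasi-polynomial time, and $\log n\le2^{C\ell}$ for an absolute constant $C$. Put $\beta=\gamma/(5C)$. For large $s$, the number $(\log n)^\beta\le2^{\gamma\ell/5}$ is at most $c$, and it is smaller than the ratio $2^{\gamma\ell}/(6c^2)$ given by (5). An algorithm as in part 2 would therefore decide SAT in quasi-polynomial time. □

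## 7 Undirected graphs with bounded stretch

We now prove Theorem 1.3. Forget the directions in $G$. Give class 0 to the edges of the first row. Give class $d$ to the edges that lie on a lane of a tile of depth $d$ but not on a row of that tile. Inside a tile of depth $d$, the edges of class at most $d$ are exactly those on its own rows and lanes.

Call a routing *graded* if every demand of depth $d$ uses only edges of class at most $d$. These are priority constraints in the sense of [20]. Every routing along lanes is graded.

**Lemma 7.1** *Property 2 holds for graded routings in the undirected graph.*

*Proof* Section 5.3 used only Proposition 5.4, so we prove that proposition again. For a tile $T$ of depth $d$, let $\lambda_T(K)$ count the paths that serve demands of depth less than $d$ and contain the whole row labelled $K$. This number is at most $c$. The rows labelled $K$ and $K+i$ in a child are subpaths of this row. Statement (1) and the nonnegativity in (2) follow.

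Consider the paths that serve the demands of one strip of item $i$ in $T$. They can leave the strip only along a row, so all but $2cr$ of them stay inside it.

Suppose that $i$ rides the row at height $q$. Within the strip, lanes meet this row from below only at points $(u_\nu,q)$ with $\nu$ even, and from above only at those with $\nu$ odd. A path that stays in the strip must therefore contain the part of the row between $(u_\nu,q)$ and $(u_{\nu+1},q)$ for some $\nu$.

If the strip lies in a group $b$ with $0\le b-q\le m-p$, this part contains the row labelled $K+i$ of the child along $\Gamma(b-q,\nu)$. The path serves a demand of depth $d$, so it is counted in that child but not in $T$. Hence (3) holds as before. □

It remains to enforce the classes by lengths. Choose $\eta$ with $0<\eta\le\min\{1,\alpha-1\}$, and an integer $B>2\alpha$ with $B\ge|E(G)|/\eta$. Give each edge of class $d$ length $B^{2d}$, except that the first edge of each lane of depth $d$ has length $B^{2d+1}$.

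The source of a demand has degree 1, so the ends of a demand of depth $d$ are at distance at least $B^{2d+1}$. Its lane has length at most

$$B^{2d+1}+|E(G)|\,B^{2d}\le(1+\eta)B^{2d+1}.$$

Thus every lane has stretch at most $1+\eta\le\alpha$, and Property 1 still holds.

Any path of stretch at most $\alpha$ for this demand has length at most $2\alpha B^{2d+1}<B^{2d+2}$. It therefore uses no edge of class greater than $d$. So every permitted routing is graded, and Lemma 7.1 gives Property 2. The lengths have polynomially many bits, and the proofs of Sect. 6 now apply unchanged. □

The proof shows slightly more. The good routings have stretch arbitrarily close to 1, while the bounds on routings with congestion $c$ allow stretch $\alpha$.

## 8 Conclusions

The main question left open is whether unit-weight MEDP in planar digraphs has a constant gap with congestion 2, or with any constant congestion. Our weights can be scaled to integers of size at most $n$, but the argument cannot do without them. Lemma 5.2 needs each level to have many more demands than the earlier ones, so with unit weights the last level alone would be nearly optimal.

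Our digraphs contain directed cycles, because probes must run against the live rows in Lemma 5.1. We do not know whether the weighted gap with constant congestion is bounded in acyclic planar digraphs.

Finally, the square root in Theorem 1.1 arises because the number of lanes in a strip grows geometrically with the depth. A way to confine paths with only polynomially many lanes in $L$ would raise the bound to $\Omega(\log n/\log\log n)$ for fixed $c$.
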